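# How Small Can a Variable Selection Confidence Set Be? Bounds for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the size of the smallest confidence set for the signed support in normal linear regression with known variance, when the nonzero coefficients are at least $a$ in absolute value. The design and the candidate models are arbitrary, provided each candidate has full column rank. Both bounds involve one function $N(a)$, an exponential sum of non-centrality parameters. Every $1-\alpha$ confidence set has worst-case expected size at least $(1-\alpha)^2N(2a)$, and some randomized confidence set never contains more than $N(a/\kappa)/\alpha$ models. Here $\kappa$ is of order $\log(e+w/a)$, where $w$ is the worst expected sup-norm error of least squares when the true model is known. Thus for $a\ge w$ the bounds match up to a universal factor in signal strength. With no condition relating $a$ and $w$, we determine up to a constant the signal strength needed to identify the model and estimate each coefficient to within $a$. The procedures are shown to exist, but no efficient algorithm is given.

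**Key words and phrases:** Confidence set, detectability, Hellinger affinity, linear regression, minimax size, variable selection.

## 1. Introduction

A large confidence set of regression models is usually taken to mean that the data admit many explanations. This reading is justified only if no other valid set would have been much smaller. Otherwise the size reflects the weakness of the method.

Ferrari and Yang (2015) built a variable selection confidence set (VSCS) by inverting F-tests, with the aim of describing the uncertainty intrinsic to model selection. They noted that such a set must be large unless something is assumed about signal strength. They summarized it by its minimal elements, the lower boundary models (LBMs), and studied the detection of true terms through non-centrality parameters. Their work raises two questions. Once a signal strength is assumed, how small can a VSCS be on the design at hand? When can it consist of a single model?

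An easy lower bound comes from counting. If many models can nearly reproduce the same mean vector, a valid set must retain most of them. This argument uses one coefficient vector per model, and there is good reason to doubt that it is sharp. The coefficients are unknown, and mixtures over them can be indistinguishable even when their components are far apart. Fitting them by least squares adds noise that grows with the model size.

We show that the counting bound is nevertheless close to attainable. We work with normal errors of known variance, candidates of full column rank, and models that record the signs of the coefficients. Theorem 1 attains the bound after a change in signal strength by a factor of order $\log(e+w/a)$. This is a universal constant once the signal strength $a$ reaches the error $w$ of least squares in a known model. No relation between sample size and number of predictors is needed, nor any bound on eigenvalues.

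Theorem 2 gives the signal strength at which one model suffices. For all models with at most $k$ terms, it is determined within a factor of order $\log\log\log k$. If the coefficients must also be estimated to within $a$, it is determined within a constant for every candidate family (Corollary 1). Theorem 3 treats general convex constraints, after an enlargement by a fraction $\eta$ that costs a factor of order $\log(1/\eta)$.

The proofs rest on an inequality for the Hellinger affinity of normal mixtures. We fit a mixture by maximum likelihood with deliberately wide components, and show that the fitted centers nearly obey the constraints on the original means. An extrapolation over several widths makes the violation exponentially small.

Section 2 presents the results, and Section 3 applies them to LBMs. Examples are in Section 4, earlier work is compared in Section 5, and Section 6 concludes. Proofs are in the Appendix.

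## 2. The Smallest Confidence Set

### 2.1. Setup

We observe
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{2.1}$$
where $X$ is a fixed $n\times p$ matrix and $\sigma$ is known. An intercept can be projected out beforehand. We write $P_\mu$ for the law of $Y$ when its mean is $\mu$, and $d(x,C)$ for Euclidean distance to a set. The letter $c$ denotes universal constants, and $c_\alpha$ constants that depend only on $\alpha$.

Let $\mathcal S$ be any family of subsets of $\{1,\dots,p\}$ such that each $X_S$, $S\in\mathcal S$, has full column rank. Let $k=\max_{S\in\mathcal S}|S|\ge1$. A *model* is a vector $\gamma\in\{-1,0,1\}^p$ with support in $\mathcal S$, and $\Gamma$ is the set of models. At signal strength $a>0$, the means allowed by $\gamma$ form the convex set
$$C_\gamma(a)=\{X\beta:\ \beta_j=0\text{ if }\gamma_j=0,\ \ \gamma_j\beta_j\ge a\text{ if }\gamma_j\ne0\}.$$
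Fix $0<\alpha<1$. A possibly randomized set $\widehat\Gamma\subset\Gamma$ is *valid at strength $a$* if
$$P_\mu(\gamma\in\widehat\Gamma)\ge1-\alpha\quad\text{for all }\gamma\in\Gamma\text{ and }\mu\in C_\gamma(a).$$

Two quantities describe the design. The first is the *effective number of explanations*,
$$N(a)=\sup_{x\in\mathbb R^n}\sum_{\gamma\in\Gamma}e^{-\delta_\gamma(x,a)},\qquad \delta_\gamma(x,a)=\frac{d(x,C_\gamma(a))^2}{\sigma^2}. \tag{2.2}$$
Here $\delta_\gamma$ is the usual non-centrality parameter, computed under the constraint on the coefficients. Since $C_\gamma(ta)=tC_\gamma(a)$,
$$N(ta)=\sup_x\sum_\gamma e^{-t^2\delta_\gamma(x,a)},\qquad t>0. \tag{2.3}$$
In particular, $N$ is nonincreasing. Also $N\ge1$.

The second is the error of least squares when the model is known,
$$w=\max_{S\in\mathcal S}E\big\|(X_S'X_S)^{-1}X_S'\epsilon\big\|_\infty .$$
If $s_{\max}$ is the largest standard error of a coefficient in a candidate model, then $w\le s_{\max}\sqrt{2\log(2k)}$. Unlike $N$, the quantity $w$ involves no comparison between models.

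### 2.2. The size of an optimal confidence set

**Theorem 1.** *In the setting of Section 2.1, the following hold for every $a>0$.*

*(i) Every set that is valid at strength $a$ satisfies*
$$\sup_{\gamma\in\Gamma}\ \sup_{\mu\in C_\gamma(a)}E_\mu|\widehat\Gamma|\ \ge\ (1-\alpha)^2N(2a).$$

*(ii) Some set that is valid at strength $a$ satisfies, for every value of $Y$,*
$$|\widehat\Gamma|\le\frac{N(a/\kappa)}{\alpha},\qquad \kappa=c\log\Big(e+\frac wa\Big).$$

If $a\ge w$, then $\kappa$ is bounded by a universal constant. If only $a\ge s_{\max}$, then $\kappa\le c\log\log(8k)$. In neither case does it depend on $n$, $p$ or the number of candidates.

The theorem can be restated in terms of sample size. Replicate the design $\lceil4\kappa^2\rceil$ times. The set in (ii) then contains at most $N(2a)/\alpha$ models, which is within a factor $\alpha^{-1}(1-\alpha)^{-2}$ of the lower bound for the original design.

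The proof of (i) uses only one coefficient vector per model. So when $a\ge w$, ignorance of the coefficients costs at most a constant factor in sample size, compared with the hardest problem in which each model's coefficients are specified in advance.

### 2.3. Detectability conditions

Let $a^*$ be the infimum of the strengths at which some valid set always consists of one model. This is the minimax threshold for exact selection. Define
$$a_0=\inf\{a>0:N(a)\le3/2\},\qquad \inf\emptyset=\infty.$$
We have $a_0>0$, because $N(a)\to|\Gamma|\ge2$ as $a\to0$.

Let $r\in[0,1)$ be an upper bound on the correlation between any two distinct least squares coefficients within a candidate model, and put
$$\Lambda=\min\{\log(ek),\ (1-r)^{-1}\}.$$

**Theorem 2.** *In the setting of Section 2.1, let $\alpha\le1/6$. Then $a^*\ge a_0$. If $a_0<\infty$, the following also hold.*

*(i) $a^*\le c_\alpha\,a_0\log(e+w/a_0)$.*

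*(ii) If $\mathcal S$ is closed under taking subsets, then $a^*\le c_\alpha\,a_0\log(e+\log\Lambda)$.*

Part (ii) covers the family of all subsets with at most $k$ elements. The gap is then at most of order $\log\log\log k$. It is a constant whenever the correlations are bounded away from one, for example when $r\le0.99$.

The gap also disappears if estimation is required. Let $a^{**}$ be the infimum of the strengths $a$ at which some estimator satisfies
$$P\big\{\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta),\ \ \|\widehat\beta-\beta\|_\infty\le a\big\}\ge1-\alpha$$
for all $\beta$ with support in $\mathcal S$ and nonzero entries at least $a$ in absolute value.

**Corollary 1.** *In the setting of Section 2.1, with $\alpha\le1/6$,*
$$\max\{a_0,\ w/2\}\ \le\ a^{**}\ \le\ c_\alpha\,(a_0+w).$$

### 2.4. Other constraints on the coefficients

For a convex set $C$ and an integer $m\ge1$, define the enlargement
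$$C^{[m]}=C+2^{-m}(C-C).$$
A linear subspace is unchanged. A box or an ellipsoid is expanded about its center by the factor $1+2^{1-m}$.

**Theorem 3.** *Let $Y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known. Let $\Theta$ and finitely many $C_\gamma$ be nonempty convex subsets of $\mathbb R^n$. Call $\widehat\Gamma$ valid if $P_\mu(\gamma\in\widehat\Gamma)\ge1-\alpha$ for all $\gamma$ and $\mu\in C_\gamma$. Every valid set satisfies*
$$\sup_{\mu\in\Theta}E_\mu|\widehat\Gamma|\ge(1-\alpha)^2\sup_{x\in\Theta}\sum_\gamma\exp\Big\{-\frac{d(x,C_\gamma)^2}{\sigma^2}\Big\}.$$
*For every $m\ge1$, some valid set satisfies*
$$\sup_{\mu\in\Theta}E_\mu|\widehat\Gamma|\le\frac1{4\alpha}\sup_{x\in\Theta^{[m]}}\sum_\gamma\exp\Big\{-\frac{d(x,C_\gamma^{[m]})^2}{(18m\sigma)^2}\Big\}.$$
*For $m=1$, one set is valid and satisfies this upper bound for all error variances in $(0,\sigma^2]$.*

Taking each $C_\gamma$ to be the column space of a candidate gives the coverage requirement of Ferrari and Yang (2015), with no condition on signal strength. Both bounds then involve only the non-centrality parameters of their F-tests. The set $\Theta$ specifies where a small size is wanted, and coverage holds whether or not the mean lies in it.

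## 3. Lower Boundary Models

Say that one sign vector is nested in another if it is obtained by setting some entries to zero. The LBMs of a set of sign vectors are its minimal elements. Following Ferrari and Yang (2015), the multiple-explanation index (MEI) is the logarithm of their number.

The MEI depends on the procedure. To obtain a version that does not, consider all procedures whose lower boundary contains the true model with probability at least $1-\alpha$ at strength $a$. Let $MEI^*(a)$ be the smallest bound on the MEI that such a procedure can guarantee for all data.

**Corollary 2.** *In the setting of Section 2.1, suppose that no member of $\mathcal S$ is a proper subset of another. Then, with $\kappa$ as in Theorem 1,*
$$\log N(a)+2\log(1-\alpha)\ \le\ MEI^*(a)\ \le\ \log N(a/\kappa)+\log(1/\alpha).$$

The condition holds when all candidates have the same size. In this sense, $\log N$ is the multiple-explanation index of the design itself.

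## 4. Examples

In both examples $\sigma=1$.

**Example 1 (Orthonormal design).** Let $X'X=I_p$, with all subsets as candidates. The sum in (2.2) factorizes over coordinates. In each coordinate, at most one of the sets $\{0\}$, $[a,\infty)$ and $(-\infty,-a]$ is at distance less than $a/2$ from a given point. Taking $x=0$ for the lower bound,
$$p\log(1+2e^{-a^2})\le\log N(a)\le2p\,e^{-a^2/4}.$$
Hence $a_0$ has the familiar order $\sqrt{\log(2p)}$. A union bound based only on the smallest separation and on $|\Gamma|=3^p$ would require $a$ of order $\sqrt p$.

**Example 2 (Residual sums of squares can lose a power of $k$).** Let $p=2k\ge4$, let $\mathcal S$ consist of all subsets of size $k$, and let
$$X'X=\begin{pmatrix}I_k&\rho J/k\\ \rho J/k&I_k\end{pmatrix},\qquad \rho=1-k^{-2},$$
where $J$ is the matrix of ones. The vector $z=(1,\dots,1,-1,\dots,-1)'$ has eigenvalue $k^{-2}$, and all other eigenvalues are at least one. Every $X_S'X_S$ has eigenvalues at least $1/2$, so $w\le2\sqrt{\log(2k)}$.

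Let $v$ be the difference of two coefficient vectors from distinct models. Some entry has $|v_j|\ge a$. There are two cases.

- If the numbers $z_jv_j$ are not all of one strict sign, two of them differ by at least $a$. Then $|Xv|^2\ge a^2/2$.
- Otherwise the two supports are complementary, each model determines the other, and $|Xv|^2\ge2a^2/k$.

A point's distance to any model is at least half the distance between that model and the one nearest to the point. Therefore
$$N(a)\le1+e^{-a^2/(2k)}+9^ke^{-a^2/8}.$$
This gives $a_0\le5\sqrt k$, and Corollary 1 gives $a^*\le a^{**}\le c_\alpha\sqrt k$ for $\alpha\le1/6$.

Now let the first $k$ coefficients equal $a$. Let $U$ and $V$ be the coordinates of $Y$ along the normalized sums of the two blocks of columns. The residual sums of squares of the two blocks satisfy
$$RSS_2-RSS_1=Q_1-Q_2+U^2-V^2,$$
where $Q_1,Q_2$ are independent $\chi^2_{k-1}$ variables. By the Cauchy–Schwarz inequality, $E|(U-V)(U+V)|\le2(a^2/k+2)$.

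If $a=o(k^{3/4})$, then $P(RSS_2<RSS_1)\to1/2$, so best subset selection fails. The wrong block also has non-centrality $o(\sqrt k)$ on $k$ degrees of freedom, so the F-test retains it with probability tending to $1-\alpha$. Both methods lose at least a factor of order $k^{1/4}$ in signal strength.

## 5. Comparison with Earlier Work

Model confidence sets have been constructed by Hansen, Lunde and Nason (2011), Ferrari and Yang (2015), Zheng, Ferrari and Yang (2019), Li et al. (2019) and Tse (2026). These papers study coverage and consistency of particular procedures. Our bounds concern the best size over all procedures on a given design.

For exact selection, Wainwright (2009) and Gao and Aragam (2025) obtain sample complexities for random normal designs. The latter bounds match in the worst case over a class of covariance matrices. Roy, Tewari and Zhu (2023) give necessary and sufficient conditions for best subset selection on a fixed design, and identify the role of the spurious projections seen in Example 2. Their necessary condition is for that method. We know of no earlier published result that locates the threshold over all methods, design by design, with the accuracy of Theorem 2.

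The closest general result is that of Goldenshluger, Juditsky and Nemirovski (2015). They show that testing two convex hypotheses is essentially as hard as testing the closest pair of points. For $M$ hypotheses they combine pairwise tests, losing a factor of order $\sqrt{\log M}$ in signal strength. For $k$-term models this factor is of order $\sqrt{k\log(ep/k)}$. Theorems 1 and 3 give a reduction to one point per hypothesis with no dependence on $M$. Their tests, unlike ours, are explicit.

Several ingredients of the proofs are known.

- The lower bound follows Pratt (1961).
- Local counting and the use of affinities between convex hulls go back to Le Cam (1973) and Birgé (1983).
- The optimality condition for a mixture likelihood is that of Lindsay (1983). Its use for testing follows Li (1999) and Grünwald, de Heide and Koolen (2024).
- We use the identity of Stein (1981), and split a normal observation by adding noise as in Rasines and Young (2023).
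- The cancellation of bias is Richardson extrapolation, in the spirit of Cook and Stefanski (1994).

The new step is equation (A.8), which locates the centers of a misspecified mixture fit and yields Proposition 1.

## 6. Concluding Remarks

For normal errors with known variance and $a\ge w$, the function $N$ determines the size of the best confidence set up to a constant factor in signal strength. It provides a benchmark against which the size of any VSCS can be judged.

We have not shown that the factor $\log(e+w/a)$, or the enlargement in Theorem 3, is necessary. The optimal sets come from a minimax argument and depend on the assumed constraints. Computing them, and computing $N$, are separate problems. Apart from the last statement of Theorem 3, unknown variance is not treated.

## Appendix: Proofs

We take $\sigma=1$. For probability densities $f$ and $q$, let $\operatorname{aff}(f,q)=\int\sqrt{fq}$. A *mixture on $C$* is a finite mixture of $N(\mu,I_n)$ densities with $\mu\in C$.

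Call a random vector $G$ *$s$-sub-Gaussian* if $Ee^{\langle t,G\rangle}\le e^{s^2|t|^2/2}$ for all $t$. The best $s$ is subadditive by Hölder's inequality, and is not increased by conditional expectation. We use the following result.

**Comparison theorem** (van Handel (2025); see also Theorem 1 of Khribch and Chérief-Abdellatif (2026)). *There is a universal $c_0$ such that, if $G$ is $s$-sub-Gaussian in $\mathbb R^d$ and $g\sim N(0,I_d)$, then $E\Phi(G)\le E\Phi(c_0sg)$ for every convex $\Phi:\mathbb R^d\to\mathbb R$.*

We also use Dudley's entropy bound and the Gaussian Poincaré and isoperimetric inequalities (Boucheron, Lugosi and Massart (2013)).

### A.1. Two reductions

Suppose that $\widehat\Gamma$ is valid for sets $C_\gamma$. For $\mu\in C_\gamma$ and any $x$, the Cauchy–Schwarz inequality gives
$$(1-\alpha)^2\le P_\mu(\gamma\in\widehat\Gamma)^2\le P_x(\gamma\in\widehat\Gamma)\,e^{|x-\mu|^2}.$$
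Optimizing over $\mu$ and summing over $\gamma$,
$$E_x|\widehat\Gamma|\ge(1-\alpha)^2\sum_\gamma e^{-d(x,C_\gamma)^2}. \tag{A.1}$$

**Lemma 1.** *Let $\mathcal Q$ and finitely many $\mathcal F_\gamma$ be nonempty convex sets of densities with finite second moments. Suppose that $\sum_\gamma\operatorname{aff}(f_\gamma,q)^2\le B$ for all $f_\gamma\in\mathcal F_\gamma$ and $q\in\mathcal Q$.*

*(a) Some randomized set contains $\gamma$ with probability at least $1-\alpha$ under every $f\in\mathcal F_\gamma$, for each $\gamma$, and has expected size at most $B/(4\alpha)$ under every $q\in\mathcal Q$.*

*(b) If $\mathcal Q$ consists of all densities with finite second moment, this set can be chosen with size always at most $\lceil B/(4\alpha)\rceil$. In addition, some randomized selector has error probability at most $(B-1)/2$ under every $f\in\mathcal F_\gamma$, for each $\gamma$.*

**Proof.** The vectors $\phi=(\phi_\gamma)$ of functions with values in $[0,1]$ form a weak-star compact convex set. By compactness and separation, a family of continuous affine inequalities on such a set has a common solution if every finite nonnegative combination of them has a solution.

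For (a), such a combination has the form
$$\sum_\gamma t_\gamma\Big\{\int f_\gamma(1-\phi_\gamma)-\alpha\Big\}+t\Big\{\sum_\gamma\int q\phi_\gamma-\frac B{4\alpha}\Big\}\le0.$$
Minimize over $\phi$ pointwise and use $\min(u,v)\le\sqrt{uv}$. The minimum of the left side is at most
$$\sum_\gamma\big\{\sqrt{t_\gamma t}\,\operatorname{aff}(f_\gamma,q)-\alpha t_\gamma\big\}-\frac{tB}{4\alpha}\le\frac t{4\alpha}\Big\{\sum_\gamma\operatorname{aff}(f_\gamma,q)^2-B\Big\}\le0.$$
Take a common solution $\phi$. Place half-open intervals of lengths $\phi_\gamma(Y)$ end to end, and include $\gamma$ if its interval meets $U+\mathbb Z$, where $U$ is uniform on $[0,1]$. The inclusion probabilities are $\phi_\gamma(Y)$, which proves (a).

In case (b), $\sum_\gamma\phi_\gamma\le B/(4\alpha)$ almost everywhere. After a change on a null set, this gives the size bound.

For the selector, apply the same argument on the set where $\sum_\gamma\phi_\gamma=1$. It suffices to bound the Bayes error for prior weights $t_\gamma$ summing to one and densities $f_\gamma\in\mathcal F_\gamma$. Put
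$$I=\int\Big(\sum_\gamma\sqrt{t_\gamma f_\gamma}\Big)^2,\qquad q=\frac1I\Big(\sum_\gamma\sqrt{t_\gamma f_\gamma}\Big)^2.$$
Then $\sqrt I=\sum_\gamma\sqrt{t_\gamma}\operatorname{aff}(f_\gamma,q)\le\sqrt B$. The Bayes error is
$$\int\Big(\sum_\gamma t_\gamma f_\gamma-\max_\gamma t_\gamma f_\gamma\Big)\le\frac12\sum_{\gamma\ne\gamma'}\int\sqrt{t_\gamma f_\gamma\,t_{\gamma'}f_{\gamma'}}=\frac{I-1}2.\qquad\square$$

### A.2. The affinity inequality

**Proposition 1.** *Fix $m\ge1$ and put $\theta=(18m)^{-2}$. To each density $q$ on $\mathbb R^n$ with finite second moment there corresponds a probability measure $\omega_q$ on $\mathbb R^n$ with the following properties.*

*(a) If $q$ is a mixture on a convex set $\Theta$, then $\omega_q$ is concentrated on $\Theta^{[m]}$.*

*(b) If $f$ is a mixture on a convex set $C$, then*
$$\operatorname{aff}(f,q)^2\le\int e^{-\theta d(x,C^{[m]})^2}\,\omega_q(dx).$$

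*(c) If $f$ is a mixture on $C_\gamma(a)$ and*
$$2^m\ge c_0,\qquad 12c_0\,m2^{-m}w\le a, \tag{A.2}$$
*then*
$$\operatorname{aff}(f,q)^2\le(1+c_0^24^{-m})\int e^{-\theta d(x,C_\gamma(a/2))^2}\,\omega_q(dx).$$

The measure $\omega_q$ does not depend on $f$ or on the convex set. This allows the bounds to be summed over models.

**Proof.**

*Step 1: Extrapolation weights.* For $1\le i\le m$, let
$$\lambda_i=\frac{(2i-1)^2}{16m^2}<\frac14,\qquad h_i=\prod_{j\le m,\ j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$
Lagrange interpolation at zero gives
$$\sum_ih_i=1,\qquad\sum_ih_i\lambda_i^l=0\quad(1\le l<m). \tag{A.3}$$
The factors with $j>i$ exceed one. Hence $h_1\ge1$, and $|h_i|$ is bounded by the corresponding infinite product. Differentiating $\cos(\pi t/2)=\prod_{j\ge1}\{1-t^2/(2j-1)^2\}$ at $t=2i-1$ evaluates that product and gives $|h_i|\le4/\{\pi(2i-1)\}$. Consequently
$$H:=\sum_i|h_i|\lambda_i^{-1/2}\le2\pi m,\qquad\sum_i|h_i|\lambda_i\le\frac1{4\pi}.$$
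Put $\sigma_i^2=H\lambda_i^{1/2}/|h_i|$ and $\tau_i^2=\sigma_i^2/\lambda_i$. Then $\tau_1^2\le8\pi m^2$, $\sigma_1\le\tau_1/4$, and
$$\sum_i\sigma_i^{-2}=1,\qquad\sum_ih_i^2\tau_i^2=H^2,\qquad\theta H^2\le\frac18,\qquad\tau_1+2\sigma_1\le8m. \tag{A.4}$$

Let $\xi_i\sim N(0,\sigma_i^2I_n)$ be independent of each other and of $Y$. Define
$$Y_i=Y+\xi_i-\sum_j\sigma_j^{-2}\xi_j,\qquad\mathbf Y=(Y_1,\dots,Y_m).$$
If $Y\sim N(\mu,I_n)$, the $Y_i$ are independent $N(\mu,\sigma_i^2I_n)$ vectors.

*Step 2: A mixture fit with wide components.* Let $Y$ have any density with finite second moment, and let $D$ be a nonempty closed convex set. For $z=(z_1,\dots,z_m)\in(\mathbb R^n)^m$, put
$$\|z\|^2=\sum_i|z_i|^2/\tau_i^2,\qquad x(z)=\sum_ih_iz_i.$$
Let $u(z)$ be $x(z)$ minus its projection on $D$, and define
$$\psi_z(y)=\exp\{-\|y-z\|^2/2+\theta|u(z)|^2\}.$$
Since $|x(z)|\le H\|z\|$, (A.4) gives $\theta|u(z)|^2\le\|z\|^2/4+\text{const}$. Thus $\psi_z(y)\to0$ as $z\to\infty$, and $\log\psi_z(y)\le\|y\|^2/2+\text{const}$.

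By Fatou's lemma, $\Pi\mapsto E\log\int\psi_z(\mathbf Y)\,\Pi(dz)$ is upper semicontinuous on the vaguely compact set of sub-probability measures. It is finite at point masses. It therefore has a maximizer $\Pi$, which must have total mass one.

Write $F=\int\psi_z\,\Pi(dz)$. Differentiating toward a point mass, with monotone convergence, gives
$$E\{\psi_z(\mathbf Y)/F(\mathbf Y)\}\le1\quad\text{for every }z. \tag{A.5}$$
Integrating against $\Pi$ shows that equality holds for $\Pi$-almost every $z$.

Given $\mathbf Y$, draw $Z$ and $Z'$ independently from $\psi_z(\mathbf Y)\Pi(dz)/F(\mathbf Y)$. Each has law $\Pi$, and conditioning on $Z=z$ multiplies the law of $\mathbf Y$ by $\psi_z/F$.

Apply (A.5) at the point obtained from $z$ by adding $\tau_i^2t$ to $z_i$. The function $d(\cdot,D)^2$ is convex, with gradient $2u(z)$ at $x(z)$. It follows that, for all $t\in\mathbb R^n$,
$$E\big[\exp\langle t,\ Y_i-Z_i+2\theta h_i\tau_i^2u(Z)\rangle\ \big|\ Z\big]\le e^{\tau_i^2|t|^2/2}.$$
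Hence $Y_i-E(Y_i|Z)$ is $\tau_i$-sub-Gaussian, and
$$E(Y_i|Z)=Z_i-2\theta h_i\tau_i^2u(Z). \tag{A.6}$$
Multiplying by $h_i$ and summing shows that $x(Z)-2\theta H^2u(Z)$ is integrable. Since $2\theta H^2\le1/4$ and $|u|\le|x|+\text{const}$, the vectors $x(Z)$, $u(Z)$ and $Z_i$ are all integrable.

*Step 3: Locating the centers.* Now suppose that $Y$ is a mixture, with random mean $\mu$ taking finitely many values. Put $\bar\mu(Z)=E(\mu|Z)$. Define
$$\mathsf P\phi(Z)=E\{\phi(Z')|Z\},\qquad L=I-\mathsf P.$$
The operator $\mathsf P$ is Markov and preserves $\Pi$. It acts on vector functions coordinatewise.

The function $F$ is smooth, being a Gaussian factor times an everywhere finite Laplace transform, and
$$\nabla_{y_i}\log(\psi_z/F)(y)=\{z_i-E(Z_i'|\mathbf Y=y)\}/\tau_i^2.$$
Apply Stein's identity to $\psi_z/F$, conditionally on $\mu$. The gradient is integrable for $\Pi$-almost every $z$, because $E|Z_i'|<\infty$. We obtain
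$$E(Y_i|Z)=\bar\mu+\lambda_iLZ_i. \tag{A.7}$$
Together with (A.6), this gives
$$(I-\lambda_iL)Z_i=\bar\mu+2\theta h_i\tau_i^2u.$$

Define the *mass* of a power series in $\mathsf P$ as the sum of the absolute values of its coefficients. Mass is submultiplicative and bounds the operator norm on $L^1(\Pi)$. Since $L$ has mass two, $R_i=\sum_{l\ge0}\lambda_i^lL^l$ has mass at most two and inverts $I-\lambda_iL$.

Apply $h_iR_i$ to the last display and sum over $i$. By (A.3),
$$x=\bar\mu+G+\mathsf Bu,\qquad G=\mathsf A(L\bar\mu), \tag{A.8}$$
where
$$\mathsf A=\sum_ih_i\sum_{l\ge m}\lambda_i^lL^{l-1},\qquad\mathsf B=2\theta\sum_ih_i^2\tau_i^2R_i.$$
The mass of $\mathsf A$ is at most $2^{2-m}\sum_i|h_i|\lambda_i\le2^{-m}/\pi$. The mass of $\mathsf B$ is at most $4\theta H^2\le1/2$.

Let $\zeta=d(\bar\mu+G,D)$. Since $|u|=d(x,D)$, (A.8) implies
$$|u|\le\zeta+\tfrac12\mathsf M|u|$$
for some convex combination $\mathsf M$ of powers of $\mathsf P$. Iterating gives $|u|\le\sum_{l\ge0}2^{-l-1}\mathsf M^l(2\zeta)$, because the remainder tends to zero in $L^1(\Pi)$. By Jensen's inequality,
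$$\int e^{\theta|u|^2}d\Pi\le Ee^{4\theta\zeta^2}. \tag{A.9}$$

*Step 4: Comparing two fits.* Apply Step 2 to $q$ with $D=\mathbb R^n$, so that $u=0$, and call the result $(\Pi_0,F_0)$. Let $\omega_q$ be the image of $\Pi_0$ under $z\mapsto x(z)$. Apply Steps 2 and 3 to the mixture $f$ with a general $D$, obtaining $(\Pi,F)$.

Inequality (A.5) for each fit, integrated against the other fit, gives
$$E_q\frac F{F_0}\le\int e^{\theta|u|^2}d\Pi,\qquad E_f\frac{F_0}F\le\int e^{-\theta d(x,D)^2}\omega_q(dx).$$
Adjoining the independent variables $\xi_i$ does not change the affinity. The Cauchy–Schwarz inequality and (A.9) therefore give
$$\operatorname{aff}(f,q)^2\le E_q\frac F{F_0}\cdot E_f\frac{F_0}F\le Ee^{4\theta\zeta^2}\int e^{-\theta d(x,D)^2}\omega_q(dx). \tag{A.10}$$

*Step 5: Parts (a) and (b).* Let $C_0$ be the convex hull of the finitely many means of the mixture. Both $\bar\mu$ and $\mathsf P\bar\mu$ take values in $C_0$. So $L\bar\mu$ takes values in the compact symmetric convex set $C_0-C_0$. The bound on the mass of $\mathsf A$ gives $\bar\mu+G\in C_0^{[m]}$.

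For the fit to $q$ we have $u=0$, so (A.8) proves (a). For (b), take $D=C_0^{[m]}\subset C^{[m]}$. Then $\zeta=0$, and (A.10) applies.

*Step 6: Part (c).* Take $D=C_\gamma(a/2)$, and let $S$ be the support of $\gamma$. We have $L\bar\mu=E\{\mu-\bar\mu(Z')|Z\}$ and
$$\mu-\bar\mu(Z')=\{Y_1-E(Y_1|Z')\}-(Y_1-\mu)+E(Y_1-\mu|Z').$$
The three terms are sub-Gaussian with parameters $\tau_1$, $\sigma_1$ and $\sigma_1$. By (A.4) and the bound on the mass of $\mathsf A$, the vector $G$ is $s$-sub-Gaussian with $s=3m2^{-m}$. It lies in the column space $V$ of $X_S$.

Let $K=\{X_Sb:\|b\|_\infty\le a/2\}$. Since $\bar\mu\in C_\gamma(a)$, we have $\bar\mu+K\subset D$, and hence $\zeta\le d(G,K)$.

Let $g$ be standard normal in $V$. Its coefficient vector has the law of the least squares error in $S$. By Markov's inequality and (A.2),
$$P(c_0sg\notin K)\le2c_0sw/a\le1/2.$$
By Gaussian isoperimetry, $d(c_0sg,K)$ is stochastically smaller than $c_0s$ times the absolute value of a standard normal variable. The function $\exp\{4\theta d(\cdot,K)^2\}$ is convex, so the comparison theorem gives
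$$Ee^{4\theta\zeta^2}\le(1-8\theta c_0^2s^2)^{-1/2}=\big(1-\tfrac29c_0^24^{-m}\big)^{-1/2}\le1+c_0^24^{-m}.$$
Now apply (A.10). $\square$

### A.3. Proofs of Theorems 1 and 3 and Corollary 2

**Proof of Theorem 1.** Given $x$, let $x'$ be a nearest point of $\bigcup_\gamma C_\gamma(a)$. Then $d(x',C_\gamma(a))\le2d(x,C_\gamma(a))$ for every $\gamma$. Apply (A.1) at $x'$, take the supremum over $x$, and use (2.3). This proves (i).

If $m$ satisfies (A.2), Proposition 1(c) and (2.3) give
$$\sum_\gamma\operatorname{aff}(f_\gamma,q)^2\le(1+c_0^24^{-m})\,N\Big(\frac a{36m}\Big) \tag{A.11}$$
for all mixtures $f_\gamma$ on $C_\gamma(a)$ and all $q$ with finite second moment. The least such $m$ satisfies $36m\le\kappa$, for a suitable universal constant in $\kappa$. Lemma 1(b), with $B=2N(a/\kappa)$, gives a valid set of size at most $\lceil N(a/\kappa)/(2\alpha)\rceil\le N(a/\kappa)/\alpha$. $\square$

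**Proof of Theorem 3.** The lower bound is (A.1). For the upper bound, sum Proposition 1(b) over $\gamma$, use Proposition 1(a), and apply Lemma 1(a) with $\mathcal Q$ the mixtures on $\Theta$.

When $m=1$, we have $Y_1=Y$. Allow mixtures of $N(\mu,vI_n)$ with $v\in(0,1]$. Stein's identity now gives
$$E(Y_1|Z)=\bar\mu+\lambda_1E\{v(Z_1-Z_1')|Z\}.$$
Let $Z''$ equal $Z'$ with probability $v$, and $Z$ otherwise. It has law $\Pi$. Defining $\mathsf P$ by $Z''$ in place of $Z'$ restores (A.7), and the rest of Steps 3–5 is unchanged. $\square$

**Proof of Corollary 2.** The LBMs that belong to $\Gamma$ form a valid set, so (A.1) gives the lower bound. For the upper bound, take the set of Theorem 1(ii) and add every sign vector in which one of its members is nested. No two distinct members of $\Gamma$ are nested, so the lower boundary is the original set. $\square$

### A.4. Proofs of Theorem 2 and Corollary 1

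**Proof of Theorem 2.** If a valid set always has one element, (A.1) gives $N(a)\le(1-\alpha)^{-2}<3/2$. Hence $a^*\ge a_0$.

For (i), put $a_1=2a_0$, so that $N(a_1)\le3/2$. At any $x$, all terms in (2.2) but the largest are at most $3/4$. By (2.3), for $t\ge1$,
$$N(ta_1)\le1+\tfrac32(3/4)^{t^2-1}.$$
Choose $t=t_\alpha$ to make this at most $1+\alpha/2$. Choose the least $m$ with $c_0^24^{-m}\le\alpha/2$ and $12c_0m2^{-m}w\le a_1$. Then $m\le c_\alpha\log(e+w/a_0)$.

At $a=36mt_\alpha a_1$, condition (A.2) holds, and the right side of (A.11) is at most $(1+\alpha/2)^2\le1+2\alpha$. Lemma 1(b) provides a selector with error at most $\alpha$.

For (ii), it now suffices to prove that
$$N(a)\le3/2\quad\text{implies}\quad w\le ca\log(e\Lambda). \tag{A.12}$$
Fix a nonempty $S\in\mathcal S$ with column space $V$. Let $v_j\in V$, $j\in S$, be the rows of $(X_S'X_S)^{-1}X_S'$. The $j$th coefficient of a point $x\in V$ is $\langle v_j,x\rangle$. Put $e_j=v_j/|v_j|$.

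Take $x\in V$ with $j$th coefficient zero and all others sufficiently large. The points $x\pm av_j/|v_j|^2$ belong to two distinct models at strength $a$. Thus $2e^{-a^2/|v_j|^2}\le3/2$, and so $|v_j|\le2a$.

For $0<b\le2a$, let $T_b=\{e_j:|v_j|\ge b\}$. Let $0<\eta\le1$, and suppose that the points $e_j\in T_b$, $j\in J$, have mutual distances in $[\eta,4\eta]$. Put $t=2a/(b\eta^2)$. Choose $x\in V$ with $\langle e_j,x\rangle=t$ for $j\in J$ and all other coefficients sufficiently large.

For $j,l\in J$, the $j$th coefficient of $x-te_l$ is
$$|v_j|\,t\,|e_j-e_l|^2/2.$$
This is zero for $j=l$ and at least $a$ otherwise. Since $S\setminus\{l\}\in\mathcal S$, the points $x-te_l$ belong to distinct models at strength $a$. They lie within $4\eta t$ of each other. Therefore
$$\log|J|\le\log(3/2)+64a^2/(b\eta)^2\le71a^2/(b\eta)^2.$$

This bounds the number of $\eta$-balls needed to cover the part of $T_b$ in any $2\eta$-ball. Summing over dyadic scales, the covering numbers of $T_b$ satisfy
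$$\log\mathcal N(T_b,\eta)\le95a^2/(b\eta)^2.$$
A ball of radius $\sqrt{1-r}/2$ contains at most one point of $T_b$, and $|T_b|\le k$. Hence $\log|T_b|\le380\Lambda a^2/b^2$. Dudley's bound now gives
$$E\max_{e_j\in T_b}|\langle e_j,\epsilon\rangle|\le1+\frac{ca}b\int_0^1\min\{\eta^{-1},\sqrt\Lambda\}\,d\eta\le\frac{ca}b\log(e\Lambda).$$

For $i\ge0$, let $M_i$ be the maximum of $|\langle v_j,\epsilon\rangle|$ over those $j$ with $2^{-i}a<|v_j|\le2^{1-i}a$, with $M_i=0$ if there are none. The last display gives $EM_i\le ca\log(e\Lambda)$. By the Poincaré inequality, $M_i$ has standard deviation at most $2^{1-i}a$. Thus
$$E\max_iM_i\le\max_iEM_i+4a,$$
which proves (A.12). $\square$

**Proof of Corollary 1.** For the upper bound, we may assume $a_0<\infty$. Select a model with error at most $\alpha/2$ by Theorem 2(i), and fit it by least squares. We have $a_0\log(e+w/a_0)\le a_0+w$. In the true model, the least squares error exceeds $a$ with probability at most $w/a$. This gives $a^{**}\le c_\alpha(a_0+w)$.

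Clearly $a^{**}\ge a^*\ge a_0$. Finally, suppose that an estimator succeeds at strength $a$. Fix a nonempty $S\in\mathcal S$, and let $M$ be the sup-norm of the least squares error in $S$. Use the prior
$$\beta_S\sim N\big(t^2\mathbf 1,\ t^2(X_S'X_S)^{-1}\big).$$
As $t\to\infty$, the prior probability that all these coefficients exceed $a$ tends to one. The posterior is normal with covariance $t^2(1+t^2)^{-1}(X_S'X_S)^{-1}$.

A centered normal law gives no translate of a symmetric convex set more mass than the set itself (Anderson (1955)). Letting $t\to\infty$, we obtain $P(M\le a)\ge1-\alpha\ge5/6$. Each coefficient therefore has standard error at most $a$. So $M$ has median at most $a$ and, by the Poincaré inequality, standard deviation at most $a$. Hence $EM\le2a$, and $w\le2a$. $\square$
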